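\documentclass{amsart}
\usepackage{amssymb,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remarks}[lemma]{Remarks}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\df}[1]{\emph{#1}}
\newcommand{\Cur}{\mathit{Cur}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Load}{\mathit{Load}}
\newcommand{\Seen}{\mathit{Seen}}
\newcommand{\Out}{\mathit{Out}}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title[Reliable real-time computation]{Reliable real-time computation\\
on a three-dimensional torus\\ without a global clock}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a cellular automaton whose cells make errors at a small constant
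rate. If the cells share a clock, the three-dimensional construction of
G\'acs and Reif computes reliably in real time. The known reliable computers
without a shared clock use a hierarchy of self-simulations.

This paper gives an asynchronous counterpart of the finite-size G\'acs--Reif
theorem. For every one-dimensional cellular automaton and every $\Lambda$
there is a three-dimensional one, using no hierarchy, that simulates $T$
steps of $N$ cells on an $N\times m\times m$ torus in time $O(T)$, with
failure probability at most $NTe^{-m}$. Here $m$ is any large even number
dividing $N$ and $T$, and the initial configuration consists of copies of
the input and a grid of period $m$. Apart from faults, the time between two
updates of a cell must lie between $1$ and $\Lambda$; within these limits an
adversary may choose it. The same holds for cells driven by Poisson clocks
with rates between $1$ and $\Lambda$. The main step is a pursuit argument
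showing that a noisy signal which has arrived anywhere soon arrives almost
everywhere.
\end{abstract}

\maketitle

\section{Introduction}

Let $\St$ be a finite set and let $g:\St^3\to\St$ be the rule of a
one-dimensional cellular automaton. A configuration $\xi$ on the ring $\ZZ_N$
determines the synchronous trajectory
\[
 \zeta(x,0)=\xi(x),\qquad
 \zeta(x,n+1)=g(\zeta(x-1,n),\zeta(x,n),\zeta(x+1,n)).
\]
We want to compute $\zeta$ in a medium that is both faulty and asynchronous.

The medium has the set of sites $\CC=\ZZ_N\times\ZZ_m\times\ZZ_m$. Its
\df{transition function} $f$ is homogeneous and has a finite state set and a
finite neighborhood, none of which may depend on $N$ or $m$. The state
$\eta(v,t)$ of site $v$ is a left-continuous step function of the time
$t\ge0$. Each site has a locally finite set of \df{update times}. Fix an
integer $\Lambda\ge1$. For an integer $n\ge0$, the pair $(v,n)$ is a
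\df{fault} unless the following hold for all $t\in[n,n+1)$.
\begin{enumerate}[(U1)]
\item If $t$ is an update time of $v$ then $\eta(v,t+)=f(\eta(\cdot,t))(v)$.
Otherwise $\eta(v,t+)=\eta(v,t)$.
\item If $t$ is an update time of $v$ then $(t-1,t)$ contains no other.
\item If $t>\Lambda$ then $[t-\Lambda,t)$ contains an update time of $v$.
\end{enumerate}
A random $\eta$, together with its update times, is a
\df{$(\Lambda,\varepsilon)$-trajectory} if its faults are contained in a
random set $F$ with
\begin{equation}\label{e.sparse}
 \Prob\{A\subseteq F\}\le\varepsilon^{|A|}\quad\text{for all finite }A.
\end{equation}
Nothing else is assumed. The update times and the effects of the faults may
be chosen by an adversary who knows all of $F$ in advance.

The input is encoded by repetition. We say that $\eta(\cdot,0)$ is a
\df{grid encoding} of $\xi$ if the state of $(x,y,z)$ is a fixed function of
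three things: the symbol $\xi(x)$, whether $m$ divides $x$, and whether $z$ is
$0$, $m/2$ or neither.

The result is read by majority. A function $\Out$ assigns to each state
either an element of $\{0,1\}\times\St$ or a blank. For $0\le z<m$, the
\df{column} $(x,z)$ consists of the $m$ sites $(x,y,z)$. Its output at time
$t$ is the value of $\Out$ shared by more than half of these sites, or a blank
if there is no such value. The \df{history} of the column is the sequence of
its nonblank outputs, with equal consecutive terms merged.

\begin{theorem}\label{t.main}
For every $\Lambda$ there are constants $\varepsilon>0$ and $C$ such that for
every $g$ there are a three-dimensional transition function $f$, a grid
encoding and a function $\Out$ with the following property.

Let $m\ge C$ be even, let $N,T$ be positive multiples of $m$, and let $\eta$ be
a $(\Lambda,\varepsilon)$-trajectory of $f$ started from the encoding of
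$\xi\in\St^{\ZZ_N}$. Then with probability at least $1-NTe^{-m}$, the history
of every column $(x,z)$ up to time $CT$ is an initial segment of the sequence
\begin{equation}\label{e.history}
 \bigl(r\bmod2,\ \zeta(x,rm+z)\bigr),\qquad r=0,1,2,\dots,
\end{equation}
and for each $r<T/m$ the term with index $r$ appears by time $C(r+1)m$.
\end{theorem}

Thus every entry $\zeta(x,n)$ with $n<T$ is displayed by time $C(n+m)$. For
failure probability $\gamma$ it suffices to have $m\ge\ln(NT/\gamma)$, so the
redundancy is of order $\log^2(NT/\gamma)$.

The usual continuous-time model is also covered. Give each site three
independent Poisson processes, with rates $1$, $\Lambda-1$ and $\varepsilon$.
In a \df{Poisson $(\Lambda,\varepsilon)$-trajectory} the site is updated by $f$
at all points of the first process and at an arbitrary subset of the points
of the second. At the points of the third its state may change arbitrarily,
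and at other times it does not change. This includes every Markov process in
which each site applies $f$ at a rate in $[1,\Lambda]$ and makes other
transitions at total rate at most $\varepsilon$. The rates may depend on the
site, the time and the configuration.

\begin{theorem}\label{t.poisson}
Theorem~\ref{t.main} also holds, with another $f$ and other constants, for
Poisson $(\Lambda,\varepsilon)$-trajectories.
\end{theorem}

Each of the two difficulties has a simple remedy when it comes alone. Against
faults, G\'acs and Reif~\cite{GR} store each cell in a plane and apply Toom's
rule~\cite{Toom} before every step. With the analysis of Berman and
Simon~\cite{BS}, presented in~\cite{GacsProof}, planes of side $O(\log NT)$
suffice. Against asynchrony there is the ``marching soldiers''
scheme~\cite{Nakamura,BS}, in which each cell counts its steps modulo~3 and
waits for its neighbors. G\'acs~\cite{GacsCommut} derives its correctness from
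the theorem that commutative rules have histories independent of the order of
updating. He also notes the obstacle to combining the two remedies: if the
counters are inconsistent around one loop, then every cell of a connected
network eventually stops. Faults create such loops.

Cook, G\'acs and Winfree~\cite{CGW} took up the problem of a simple reliable
asynchronous computer, and gave a rule that removes localized inconsistencies
in three dimensions. As far as I know, it has not been proved to withstand
continual noise; see also the discussion in~\cite{Lake}. Reliable asynchronous
computation is known to be possible by hierarchical
self-simulation~\cite{Wang,GacsSelf}, which also underlies the recent quantum
construction~\cite{DST}. Simple asynchronous rules are known to \emph{store} a
bit~\cite{Gray,CL}. I know of no earlier reliable asynchronous simulation with
constant slowdown and polylogarithmic redundancy, in any dimension, with or
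without a hierarchy. Theorems~\ref{t.main} and~\ref{t.poisson} attain the
dimension of the synchronous construction, and its running time and redundancy
up to constant factors.

Our construction does not synchronize single steps. It lays out $m$ steps of
the computation along the $z$ axis, where each layer keeps recomputing itself
from the previous one and no timing is needed. Only the reuse of this space
must be coordinated, once in $m$ steps, between cubes of side $m$. Such
pipelines with local handshakes are standard in circuit
design~\cite{Sutherland}, and our cubes follow the marching soldiers scheme.
The problem is to give a cube a clock. A clock signal must be spread over many
sites in order to be reliable. The adversary can make some of these early and
others late, and the spread threatens to grow from tick to tick.
Lemma~\ref{l.pursuit} prevents this. Its purpose is related to that of the
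consensus rule in~\cite{GacsThick}, but its method is different: it uses two
rules with different speeds, and lets the causes of a 1 in one of them chase
the causes of a 0 in the other.

\begin{remarks}\
\begin{enumerate}
\item The rule and the constants depend on $\Lambda$. No attempt is made to
optimize them.
\item The synchronous theorem also has a version with $m=\infty$ and no grid.
We prove no such version, and we make no claim about the rule of~\cite{CGW}.
\end{enumerate}
\end{remarks}

\section{The transition function}\label{s.rule}

We use the constants
\[
 \lambda=2\Lambda,\qquad Y=16\lambda,\qquad q=500\lambda,\qquad M=8q.
\]
A state consists of two records, $\Cur$ and $\Next$, which are equal at time 0.
An update copies $\Next$ into $\Cur$ and puts into $\Next$ the values given by
the formulas below. The formulas are evaluated in the configuration before
the update. With one stated exception they read only $\Cur$ records, and the
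\df{value} of a field will mean its value in $\Cur$. In a formula for the site
$(x,y,z)$ we display only the coordinates that matter; thus $X(z-1)$ is the
field $X$ of the site $(x,y,z-1)$.

Most fields are \df{relays}. The notation $X\Leftarrow U$ means this: evaluate
the expression $U$ in the rows $y+1$ and $y-1$, obtaining $U^+$ and $U^-$. If
they agree, their common value is the new $X$; otherwise the new $X$ is the
present value of $X$. This is a form of Toom's majority rule. When $U$ is
defined by cases, the case is selected in the site's own row.

\subsection*{The grid}
Initially, a field $G$ tells whether $m$ divides $x$, and a field $G'$ tells
whether $z$ is $0$, $m/2$ or neither. Their rules are
\[
 G\Leftarrow G(z-1),\qquad G'\Leftarrow G'(x-1).
\]
All tests on coordinates below are made by reading these two fields, so $f$
does not depend on $m$. We call $\{x=bm\}$ \df{plane $b$} and
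$\{bm<x\le(b+1)m\}$ \df{block $b$}.

\subsection*{The clock}
For each $j\in\ZZ_M$ there are four bits $W_j,H_j,E_j,E'_j$. The \df{wave}
$W_j$ and the \df{holder} $H_j$ in plane $b$ form the \df{module} $(b,j)$.
Outside these planes they are set to 0. The \df{wires} $E_j,E'_j$ carry the
wave to the two neighboring planes:
\[
 E_j\Leftarrow\begin{cases}W_j(x-1)&\text{if }m\mid x-1,\\
                           E_j(x-1)&\text{otherwise,}\end{cases}
 \qquad
 E'_j\Leftarrow\begin{cases}W_j(x+1)&\text{if }m\mid x+1,\\
                           E'_j(x+1)&\text{otherwise.}\end{cases}
\]
Let $z_j=0$ for even $j$ and $z_j=m/2$ for odd $j$. The \df{input line} of
module $(b,j)$ is the line $z=z_j$ of its plane, and its \df{output line} is
$z=z_{j+1}$. Its \df{feeders} are the modules $(b',j-1)$ with $|b'-b|\le1$, and
its \df{resetter} is the module $(b,j+q)$. Put
\[
 I_j=E_{j-1}\wedge W_{j-1}\wedge E'_{j-1},\qquad
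 X^{[a]}(z')=X(y-a,z')\wedge X(y+a,z').
\]
Let $\Seen_j^{\pm}$ say that $W_j=1$ in the $\Cur$ \emph{or the} $\Next$ record
of some site $(x,y\pm a,z+c)$ with $1\le a\le10\lambda Y$ and
$|c|\le10\lambda Y$. The rules of a module are
\begin{align}
 W_j&\leftarrow\neg W_{j+q}\wedge\Bigl(W_j^{[Y]}(z-1)\vee W_j^{[Y]}(z+1)
   \vee\bigl[z=z_j\wedge(I_j^{[Y]}(z)\vee H_j^{[Y]}(z))\bigr]\Bigr),
   \label{e.W}\\
 H_j&\leftarrow\neg W_{j+q}\wedge\Bigl(H_j^{[1]}(z-Y)\vee H_j^{[1]}(z+Y)
   \vee(\Seen_j^+\wedge\Seen_j^-)\Bigr).\label{e.H}
\end{align}
Both rules shrink a region of 1's along $y$ and a region of 0's along $z$.
Rules of this kind belong to Toom's class of eroders~\cite{Toom}, and are
called squeezing rules in~\cite{LR,CL}. What matters here is that the wave is
fast along $y$ and slow along $z$, while the holder is fast along $z$ and slow
along $y$. Initially $H_0=1$ in all planes $b$, and all other clock bits are 0.

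\subsection*{The data}
For $i\in\{0,1\}$ there are a \df{register} $R_i$ and a \df{pipe} $P_i$ with
values in $\St$, all equal to $\xi(x)$ at time 0. Write $\Load_1=E_{2q}$,
$\Load_0=E_{6q}$, and
\[
 gP_i=g\bigl(P_i(x-1,z-1),P_i(x,z-1),P_i(x+1,z-1)\bigr).
\]
The rules are
\[
 P_i\Leftarrow\begin{cases}R_i(z-1)&\text{if }z=0,\\
                           gP_i&\text{otherwise,}\end{cases}
 \qquad
 R_i\Leftarrow\begin{cases}gP_{1-i}&\text{if $z=0$ and $\Load_i=1$,}\\
                           R_i(z-1)&\text{otherwise.}\end{cases}
\]
Finally, $\Out=(i,P_i)$ if $\Load_{1-i}=1$ and $\Load_i=0$. If
$\Load_0=\Load_1$ then $\Out$ is blank.

\section{Thin sets}\label{s.thin}

We lift everything periodically from $\CC$ to $\ZZ^3$, and regard space-time
points $(x,y,z,t)$ as points of $\RR^4$ with the maximum norm. Let
$\rho=20\lambda Y$. Let $D^+$ denote the set of points within distance $\rho$
of some point of $D$.

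The errors of one field will act as faults for another. We therefore need a
notion of smallness that survives repeated use of Toom's argument. A
\df{network} $\Gamma$ is a point or a connected finite union of segments, and
$|\Gamma|$ is its length. For a finite family $J$ of closed balls, let $w(J)$
be the sum of their radii. A set is \df{$\delta$-thin} if it is covered by a
countable family of balls with positive integer radii such that
\begin{equation}\label{e.thin}
 w(J)\le\delta(m+|\Gamma|)
\end{equation}
for every finite subfamily $J$ and every network $\Gamma$ containing the
centers of $J$. The union of a $\delta$-thin and a $\delta'$-thin set is
$(\delta+\delta')$-thin. For a positive integer $a$, the $a$-neighborhood of a
$\delta$-thin set is $(1+a)\delta$-thin.

A \df{trail} is a sequence of points, with consecutive distances at most
$\rho$, along which some fixed coordinate decreases by at least 1 in each step.

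\begin{lemma}\label{l.trail}
If $D$ is $\delta$-thin and $\delta\le1/2$, then a trail of $n$ points has at
most $6\rho\delta(m+n)$ points in $D$.
\end{lemma}

\begin{proof}
Let $J$ be a finite family of balls of the cover that meet the trail and
contain all its points in $D$. Join their centers to the polygon of the trail.
By~\eqref{e.thin}, $w(J)\le\delta(m+\rho n+w(J))$, so
$w(J)\le2\delta(m+\rho n)$. A ball of radius $r$ contains at most $2r+1\le3r$
points of the trail.
\end{proof}

A \df{system} $\cL$ is a list of two or three linear functions $L_i$ on $\RR^4$
whose sum is 0. An \df{$i$-step} from $p$ leads to any $p'$ with
$|p'-p|\le\rho$ and $L_i(p'-p)\ge1$. The \df{closure} $[D]_{\cL}$ is the
smallest set that contains $D$, and contains every point from which, for each
$i$, some $i$-step leads into the set. Hence every $p\notin[D]_{\cL}$ has a
\df{safe} index $i$: no $i$-step from $p$ leads into $[D]_{\cL}$.

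The first half of the next proof is a weighted form of the explanation trees
of~\cite{Toom,BS,GacsProof}. The second half is a Vitali covering argument.

\begin{lemma}\label{l.closure}
There is an integer $A$, depending only on $\cL$ and $\rho$, such that if $D$
is $\delta$-thin and $A\delta\le1/2$ then $[D]_{\cL}$ is $4A\delta$-thin.
\end{lemma}

\begin{proof}
Let $a$ be an integer with $|L_i(p)|\le a|p|$ for all $i,p$. Put
$B=2\rho+3a\rho^2$ and $A=B+3+3a\rho$. Fix a cover of $D$
satisfying~\eqref{e.thin}.

\smallskip\noindent
1. \emph{For each $p\in[D]_{\cL}$ there are a nonempty finite family $J(p)$ of
balls of the cover and a network of length at most $Aw(J(p))$ containing $p$
and their centers.}

The point $p$ occurs in a finite list of distinct points which begins with
some points of $D$, and in which each later point has, for every $i$, an
earlier \df{$i$th parent} reached from it by an $i$-step. Assign each of the
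points of $D$ at the beginning to a ball containing it, and join points
assigned to the same ball by edges. Then add the later points one at a time,
joining each to its parents. We claim that at every stage, for every component
of the graph and every tuple $(u_i)$ of its points, there are a nonempty family
$J$ of balls assigned to that component and a network $\Gamma$, containing the
$u_i$ and the centers of $J$, with
\begin{equation}\label{e.tree}
 |\Gamma|+\rho\sum_iL_i(u_i)\le Aw(J)-B.
\end{equation}
Taking all $u_i=p$ then gives the assertion.

At the beginning, a component lies in one ball, with center $c$ and radius $r$.
Join the $u_i$ to $c$. Since $\sum_iL_i(u_i)=\sum_iL_i(u_i-c)$, the left side
of~\eqref{e.tree} is at most $3r+3a\rho r\le Ar-B$.

Now let a point $u$ be added, and consider a tuple in its component. If
$u_i=u$, replace $u_i$ by the $i$th parent of $u$. This raises
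$\rho\sum_iL_i(u_i)$ by at least $\rho$, which pays for a segment back to $u$.
So we may assume that no $u_i$ equals $u$. Let $K_1,\dots,K_k$ be the old
components that contain some $u_i$. If $k=1$ we are done by induction.
Otherwise choose a parent $v_l$ of $u$ in each $K_l$. Put $u_i^l=u_i$ if
$u_i\in K_l$, and $u_i^l=v_l$ otherwise. From $L_i(v_l)\ge L_i(u)-a\rho$ and
$\sum_iL_i(u)=0$ we get
\[
 \sum_l\sum_iL_i(u_i^l)\ge\sum_iL_i(u_i)-3(k-1)a\rho.
\]
Apply the induction hypothesis to the $k$ tuples. The families of balls
obtained are disjoint; let $J$ be their union. The $l$th network contains
$v_l$, so we can join all networks to $u$ at a cost of at most
$k\rho\le2(k-1)\rho$. The left side of~\eqref{e.tree} is then at most
$Aw(J)-kB+(k-1)B$.

\smallskip\noindent
2. \emph{Construction of the new cover.}

By~\eqref{e.thin}, $w(J(p))\le\delta(m+Aw(J(p)))$, so these integer weights are
at most $2\delta m$. Go through the weights in decreasing order. For each,
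select a maximal collection of families $J(p)$ of that weight which are
disjoint from each other and from those selected before. Every $J(p)$ then
shares a ball with a selected family $J$ of at least the same weight. So $p$ is
within $2Aw(J)$ of every center of $J$. For each selected $J$ take one new
ball, of radius $2Aw(J)$, around one of its centers. The new balls cover
$[D]_{\cL}$.

Let a network $\Gamma$ contain the centers of finitely many new balls, and let
$w$ be the total weight of their families. Adding to $\Gamma$ the networks of
these disjoint families gives $w\le\delta(m+|\Gamma|+Aw)$. So the sum of the
new radii is $2Aw\le4A\delta(m+|\Gamma|)$.
\end{proof}

The constant $C$ will be a large integer. Theorem~\ref{t.main} concerns only
times up to $CT$, so we may change the trajectory from then on. Let each site
make its next update at the earliest time $\ge CT$ permitted by (U2), and let
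it continue correctly at unit intervals. This creates no new faults and leaves
none with $n>CT$. Let $D_F$ be the union of the balls of radius $\lambda+1$
around the remaining faults. The next lemma is the only probabilistic step in
the proof of Theorem~\ref{t.main}.

\begin{lemma}\label{l.faults}
If $32\varepsilon^{\delta}\le e^{-1}$ and $T\ge m\ge C\ge20$, then with
probability at least $1-NTe^{-m}$ the set $D_F$ is $8(\lambda+1)\delta$-thin.
\end{lemma}

\begin{proof}
Consider a nearest-neighbor walk with $m$ vertices in $\ZZ^4$. Its distinct
vertices have distinct projections to $\CC\times\ZZ$. By~\eqref{e.sparse}, it
contains $\delta m$ or more distinct faults with probability at most
$2^m\varepsilon^{\delta m}$. Up to periodicity, at most
$Nm^2(CT+2m+1)8^m\le NT16^m$ such walks can contain a fault. So with the stated
probability, each walk contains fewer than $\delta m$ faults.

Suppose this is so. The faults on a network $\Gamma$ can be toured in length
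$2|\Gamma|$, hence by a nearest-neighbor walk of at most $8|\Gamma|$ steps.
Cutting the walk into pieces of at most $m$ vertices shows that there are at
most $\delta(m+8|\Gamma|)$ of these faults.
\end{proof}

\section{Tracing a value to its causes}\label{s.trace}

We use five systems. Two are $\cS_y=(y,-y)$ and $\cS_z=(z,-z)$. For
$\varphi\in\{x,-x,z\}$, the system $\cR_\varphi$ consists of
\[
 L_\pm=(\lambda+1)(\varphi\pm y)-t,\qquad L_0=2t-2(\lambda+1)\varphi.
\]
Define the increasing sequence of periodic sets
\begin{align*}
 D_0&=\bigl([D_F]_{\cR_z}\cup[D_F]_{\cR_x}\bigr)^+,&
 D_1&=[D_0]_{\cR_x}\cup[D_0]_{\cR_{-x}},\\
 D_2&=[D_1^+]_{\cS_y},&
 D_3&=[D_2^+]_{\cS_z},\\
 D_4&=[D_3]_{\cR_x}\cup[D_3]_{\cR_{-x}},&
 D_5&=[D_4^+]_{\cR_z}.
\end{align*}
They will contain, in this order, the errors of the grid, those at the far ends
of the wires, the false 1's of the modules, the false 0's of the modules, the
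errors along the wires, and the errors of the data.

A point is \df{clear} if it lies outside the $10\lambda\rho$-neighborhood of
$D_5$. That neighborhood arises from $D_F$ by a fixed number of unions,
neighborhoods and closures. Let $\theta=10^{-3}\lambda^{-2}$. By
Lemmas~\ref{l.trail}--\ref{l.faults} we can choose $\varepsilon>0$, depending
only on $\Lambda$, so that with probability at least $1-NTe^{-m}$,
\begin{equation}\label{e.clear}
 \text{every trail of $n$ points has at most $\theta(m+n)$ points that are not
 clear.}
\end{equation}
Until Theorem~\ref{t.main} is proved we assume~\eqref{e.clear}, and that $m$ is
large in terms of $\lambda$. The rest of the argument is deterministic. Note
that every trail of $m/2$ points contains a clear point, and that at any time
more than half of each column is clear. We measure long delays in units of
\[
 h=10\lambda m.
\]

Put $\eta(\cdot,t)=\eta(\cdot,0)$ for $t<0$. Let $p=(v,t)\notin D_F$. If $v$
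has fewer than two update times before $t$, we call $p$ \df{initial}. In this
case $t\le\lambda$, and the values at $p$ are those of time 0. Otherwise let
$s$ be the second last update time before $t$, the \df{reading time} of $p$.
By (U1)--(U3),
\[
 t-\lambda\le s\le t-1,
\]
and the values at $p$ are those computed by the formulas from $\eta(\cdot,s)$.
Moreover, at every time in $(s,t]$ these values are present in one of the two
records of $v$.

All proofs below follow one pattern. We start from an unwanted value at a
point outside some closure $[D]_{\cL}\subseteq D_5$. The rule supplies, for
every index $i$, a \df{cause}: an earlier unwanted value at the end of an
$i$-step. We pass to one of these causes and repeat. At a clear point we may
use whichever index we \df{prefer}; at other points we use a safe index. The
resulting \df{trace} is a trail that stays outside $[D]_{\cL}$.
By~\eqref{e.clear}, almost all of its steps are the preferred ones.

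\subsection*{Relays}
Let a relay $X\Leftarrow U$ read from sites where $\varphi$ is smaller by 1; we
call this direction \df{upstream}. Suppose intended values are given for $X$
and for the arguments of $U$, and that $U$ maps the latter to the former. If
$X$ is wrong at a noninitial point outside $D_F$, then at least two of
$X,U^+,U^-$ were wrong at the reading time. A wrong $U^\pm$ has a wrong
argument. The corresponding changes of $(\varphi,y,t)$ are
\[
 (0,0,-d),\qquad(-1,1,-d),\qquad(-1,-1,-d),\qquad\text{with }1\le d\le\lambda.
\]
The first is a step for $L_+$ and $L_-$, the second for $L_+$ and $L_0$, and the
third for $L_-$ and $L_0$. Any two of them thus supply causes for all three
indices of $\cR_\varphi$. For relays we always prefer $L_0$.
By~\eqref{e.clear},
\begin{equation}\label{e.flush}
 \text{among $2m$ consecutive steps, more than $m$ go upstream.}
\end{equation}
No step goes downstream, and $2m$ steps take time at most $h/5$.

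As a first application, $G$ has its initial value outside $[D_F]_{\cR_z}$, since
the trace of a wrong value would end at an initial point. The same holds for
$G'$ outside $[D_F]_{\cR_x}$. So both records of a point outside $D_0$, unless
they still have their initial contents, were computed with the correct grid.

\subsection*{Modules}
We say that at time $t$ the module $(b,j)$ is
\begin{itemize}
\item \df{off} if $W_j=H_j=0$ at all points of its plane outside $D_2$;
\item \df{silent} if $W_j=0$ at all points of its output line outside $D_2$;
\item \df{on} if $W_j=1$ at all points of its plane outside $D_3$.
\end{itemize}
A module that is off is silent. A module that is on is not silent, and no
module is on at a time $t\le0$.

We trace the 1's of a module outside $D_2$, using $\cS_y$. Suppose $W_j=1$ or
$H_j=1$ at a noninitial point outside $D_2$. Then $W_{j+q}$ was 0 at this site
at the reading time. Also, by~\eqref{e.W} and~\eqref{e.H}, there is a cause
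with larger $y$ and a cause with smaller $y$. Each cause is either another 1 of
the module or a value $I_j=1$ on the input line, which we call an \df{input}.
One case needs comment: $\Seen_j^\pm$ may be witnessed by a $\Next$ record. The
witness lies outside $D_0$, and $W_j$ is initially 0, so its value was computed
by~\eqref{e.W}. We then pass directly to the cause of that value on the same
side. Every step has length at most $\rho$, and goes back in time by at least 1
and at most $2\lambda$.

A value $W_j=1$ outside $D_2$ is never initial. Off the input line, its causes
are values $W_j=1$ with
\begin{equation}\label{e.wave}
 \Delta y=\pm Y,\qquad|\Delta z|=1,\qquad1\le-\Delta t\le\lambda.
\end{equation}
So if a module is not silent at time $t$, there is a trace from its output line
whose first $m/2$ steps are of this kind. We call these steps a \df{wave
trace}. In particular $t\ge m/2$.

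We trace the 0's of a module outside $D_3$, using $\cS_z$, and only at times
when the resetter is off. A noninitial point outside $D_3\supseteq D_2^+$ then
reads $W_{j+q}=0$. So a value $W_j=0$ has causes $W_j=0$ with $\Delta z=1$ and
with $\Delta z=-1$. Likewise a value $H_j=0$ has, for both signs, a cause
$H_j=0$ with
\begin{equation}\label{e.holder}
 \Delta z=\pm Y,\qquad|\Delta y|=1,\qquad1\le-\Delta t\le\lambda.
\end{equation}

The wires of module $(b,j)$ are $E_j$ on $bm<x\le(b+1)m$ and $E'_j$ on
$(b-1)m\le x<bm$. Their \df{far ends} are the lines $z=z_{j+1}$ of the planes
$b+1$ and $b-1$ respectively.

\begin{lemma}\label{l.wire}\
\begin{enumerate}[\rm(a)]
\item If a module is off during $[t-h,t]$, then at time $t$ its wires are $0$
outside $D_4$. If it is on during $[t-h,t]$, then they are $1$ outside $D_4$.
\item If a module is silent during $[t-h,t]$, then at time $t$ the far ends of
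its wires are $0$ outside $D_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat $E_j$; the case of $E'_j$ is symmetric. For (a), trace a wrong value
outside $[D_3]_{\cR_x}$. Its first $2m$ steps meet no initial point of the wire:
in the first case because wires start at 0, and in the second because $t>h$.
By~\eqref{e.flush}, within time $h/5$ the trace reaches a wrong value of $W_j$ in
the module, outside $D_3$. This is a contradiction.

These traces keep $z$ fixed. So in (b) the same argument shows that the wire is
0 at $z=z_{j+1}$, outside $D_4$, during $[t-h/2,t]$. Suppose there is a 1 at the
far end, outside $D_1$, at time $t$. Trace it outside $[D_0]_{\cR_x}$. The first
$m$ points lie in the wire during $[t-h/2,t]$, and one of them is clear. This is
again a contradiction.
\end{proof}

Part (b) returns from the large exceptional set $D_4$ to the small set $D_1$.
This is why six sets suffice although the signals run in a cycle.

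\begin{lemma}\label{l.module}
The following hold for every module $(b,j)$.
\begin{enumerate}[\rm(a)]
\item If it is off during $[t-\lambda,t]$, then it is silent during $[t,t+m/2]$.
\item If its resetter is on during $[t-h,t]$, then it is silent at time $t$.
\item If its resetter is on during $[t_0-h,t_0]$ and one of its feeders is silent
during $[t_0-2h,t_1)$, then it is off during $[t_0,t_1]$.
\item If $j\ne0$ and one of its feeders is silent at all times before $t_1$, then
it is off at all times up to $t_1$.
\item Let $0\le t_0\le t_1-h$, and let the resetter be off during $[t_0,t_1]$.
Suppose that one of $I_j$, $H_j$ equals $1$ on the input line outside $D_4$
throughout $[t_0,t_0+h]$. Then the module is on during $[t_0+h,t_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A wave trace starting during $[t,t+m/2]$ would have a point with time in
$[t-\lambda,t]$.

(b) A wave trace starting at time $t$ would contain a clear point. This point
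reads $W_{j+q}=1$, so it cannot have $W_j=1$.

(c) Trace a 1 of the module from a time in $[t_0,t_1]$. By the silence of the
feeder and Lemma~\ref{l.wire}(b), there is no input outside $D_2$ during
$[t_0-h,t_1)$. Also $t_0>h$, because the resetter is on at time $t_0-h$. So the
trace crosses the interval $[t_0-h/2,t_0]$ without ending at an input or an
initial point. It has at least $m$ points in this interval. One of them is clear
and reads $W_{j+q}=1$, a contradiction.

(d) Now there is no input outside $D_2$ before $t_1$. The trace of a 1 would end
at an initial point, but there $W_j=H_j=0$.

(e) Trace a value $W_j=0$ from a time in $[t_0+h,t_1]$ until the time is first at
most $t_0+h$. Then make $m$ more steps, preferring the direction of the nearest
copy of the input line. These steps take place during $(t_0+\lambda,t_0+h]$.
None of them starts from a clear point on the input line, since~\eqref{e.W}
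gives $W_j=1$ there. So each step from a clear point reduces the distance to the
input line by 1, and each other step increases it by at most 1.
By~\eqref{e.clear} the distance falls by at least $m-4\theta m$. But it was at
most $m/2$.
\end{proof}

\section{A signal that arrives is completed}\label{s.pursuit}

Lemma~\ref{l.module} does not say what a module does while its input is 1 in
some places and 0 in others. In that period the module may cease to be silent
and set off the modules that it feeds. We now show that from this moment it is
committed to turning on, whatever its input does.

\begin{lemma}\label{l.pursuit}
Suppose that module $(b,j)$ is not silent at time $t$ and that its resetter is off
during $[t-h,t_1]$. Then $H_j=1$ in plane $b$, outside $D_3$, during $[t,t_1]$.
Consequently the module is on during $[t+h,t_1]$.
\end{lemma}

\begin{proof}
The second assertion follows from the first by Lemma~\ref{l.module}(e). Suppose
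the first fails. Trace a value $H_j=0$ back until its time lies in
$(t-\lambda,t]$, and call the continuation of this trace $\beta$. Let $\alpha$ be
a wave trace starting at time $t$. By periodicity we may assume that the starting
points of $\alpha$ and $\beta$ differ by at most $m/2$ in $y$ and in $z$.

By~\eqref{e.wave} and~\eqref{e.holder}, we control the fast motion of $\alpha$
along $y$ and the fast motion of $\beta$ along $z$. The motions we do not control
are slow. We use this to bring the traces together. We will need fewer than $m/2$
steps of $\alpha$, and only times in $[t-m/3,t]$. Since $t\ge m/2$, no point at
such a time is initial.

\smallskip\noindent
1. \emph{The traces can be steered to clear points that differ by less than
$\lambda$ in time and by at most $2Y$ in $y$ and in $z$.}

Let $n=\lfloor m/(4\lambda)\rfloor$. Call the interval
$(t-(k+1)\lambda,\,t-k\lambda]$ \df{epoch} $k$. Each trace has between 1 and
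$\lambda$ points in each epoch $k\le n$. Let $\alpha_k,\beta_k$ be the first of
these points, and let $d_k$ be the larger of their distances in $y$ and in $z$.
During epoch $k$ let $\alpha$ prefer to move toward the $y$ coordinate of
$\beta_k$, and let $\beta$ prefer to move toward the $z$ coordinate of $\alpha_k$.
Break ties arbitrarily. Call an epoch \df{good} if all points of both traces in it
are clear. By~\eqref{e.clear}, at most $2\theta(m+\lambda n)\le3\theta m$ of the
epochs $k<n$ are not good.

In every epoch $d_{k+1}\le d_k+2\lambda Y$. A step of size $Y$ toward a target
changes the distance from $d$ to $|d-Y|$. So in a good epoch each fast coordinate
ends within $\max(d_k-Y,Y)$ of its target, while each slow coordinate moves by at
most $\lambda$. If $d_k>2Y$, this gives $d_{k+1}\le d_k-Y/2$. If $d_k>2Y$ held in
all good epochs $k<n$, we would get
\[
 0\le d_n\le\frac m2-(n-3\theta m)\frac Y2+6\theta m\lambda Y
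 \le\frac m2-(2m-8\lambda)+120\,\theta\lambda^2m<0.
\]
So some good epoch $k<n$ has $d_k\le2Y$. Fix this $k$.

\smallskip\noindent
2. \emph{This contradicts~\eqref{e.H}.}

Since $\alpha_k$ and $\beta_k$ are clear, any $10\lambda$ further steps from them
stay outside $D_5$. So we may now prescribe the signs freely. Let $u$ be the time
of $\alpha_k$. Continue from $\beta_k$ with alternating signs to the first point
$p$ whose time is at most $u-5\lambda$. This takes at most $6\lambda$ steps. So
$p$ differs from $\alpha_k$ by at most $3Y$ in $y$ and in $z$, and its reading
time $s$ satisfies $u-7\lambda<s<u-5\lambda$.

Continue from $\alpha_k$ using only the sign $+$, and let $u=u_0>u_1>\cdots$ be
the times of the points obtained. Choose $l$ with $u_{l+1}<s\le u_l$. Then
$5\le l<7\lambda$. The point with time $u_l$ has reading time $u_{l+1}$, so at
time $s$ its site has $W_j=1$ in one of its two records. The $y$ coordinate of this
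site exceeds that of $p$ by at least $2Y$ and at most $(7\lambda+3)Y$. Its $z$
coordinate differs from that of $p$ by at most $3Y+7\lambda$. Hence $p$ reads
$\Seen_j^+=1$. Using only the sign $-$ we get $\Seen_j^-=1$ in the same way. The
resetter is off, so~\eqref{e.H} gives $H_j=1$ at $p$. But $p$ lies on a trace of
0's.
\end{proof}

\section{The clock}\label{s.clock}

For an integer $k\ge0$, module $(b,k)$ means module $(b,k\bmod M)$. We define the
time $\sigma(b,k)$ at which tick $k$ of plane $b$ is enabled, and the time
$\tau(b,k)$ at which it occurs:
\begin{align*}
 \sigma(b,0)&=0,\\
 \tau(b,k)&=\inf\{t\ge\sigma(b,k):\text{module $(b,k)$ is not silent at time }t\},\\
 \sigma(b,k+1)&=\max\{\tau(b',k):|b'-b|\le1\}.
\end{align*}
For the moment these may be infinite. For $|b-b'|\le1$ we have
\begin{equation}\label{e.order}
 \sigma(b,k)\le\tau(b,k)\le\sigma(b',k+1).
\end{equation}

\begin{lemma}\label{l.clock}
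All these times are finite, and for all $b$ and $k$ the following hold.
\begin{enumerate}[\rm(i)]
\item $\tau(b,k)\ge\sigma(b,k)+m/2$.
\item If $0<k<M$, module $(b,k)$ is off at all times up to $\sigma(b,k)$. If
$k\ge M$, it is off during $[\sigma(b,k-6q),\sigma(b,k)]$.
\item Module $(b,k)$ is on during $[\tau(b,k)+2h,\sigma(b,k+q)]$.
\item $\tau(b,k)\le\sigma(b,k)+4h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Until finiteness is proved, an interval whose left end is infinite is understood
to be empty. We use repeatedly that $(q-2)m/2\ge20h$.

\smallskip\noindent
1. \emph{If {\rm(i)} holds below $k$ and {\rm(ii)} holds for $k+q$, then
{\rm(iii)} holds for $k$.}

By these assumptions,
\begin{equation}\label{e.resetter}
 \text{the resetter of $(b,k)$ is off during }[\sigma(b,k)-h,\ \sigma(b,k+q)].
\end{equation}
If $\tau(b,k)$ is finite, the module is not silent at some time in
$[\tau(b,k),\tau(b,k)+h]$. Apply Lemma~\ref{l.pursuit}.

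\smallskip\noindent
2. \emph{Statements {\rm(i)} and {\rm(ii)} hold for all $k$, and hence so does
{\rm(iii)}.}

We use induction on $k$, for all $b$ at once. For $k=0$, we have seen that every
module is silent before time $m/2$. For $k>0$, (i) follows from (ii) and
Lemma~\ref{l.module}(a), since the interval in (ii) has length at least $\lambda$.
To prove (ii), choose $b'$ with $|b'-b|\le1$ and $\tau(b',k-1)=\sigma(b,k)$. By
definition, the feeder $(b',k-1)$ is silent during $[\sigma(b',k-1),\sigma(b,k))$.

If $k\le M$, this feeder is also silent at all earlier times: by the initial
configuration if $k=1$, and by (ii) for $k-1$ otherwise. For $k<M$, statement (ii)
now follows from Lemma~\ref{l.module}(d).

If $k>M$, the feeder is off during $[\sigma(b',k-1-6q),\sigma(b',k-1)]$ by (ii) for
$k-1$. Since $M=8q$, its resetter is the module $(b',k-1-7q)$, for which (iii) is
known by step 1. By Lemma~\ref{l.module}(b), the feeder is also silent during
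\[
 [\tau(b',k-1-7q)+3h,\ \sigma(b',k-1-6q)].
\]

Now let $k\ge M$, and put $u=\tau(b,k-7q)$ and $t_0=\sigma(b,k-6q)$. We may assume
that $t_0$ is finite. The last two paragraphs and~\eqref{e.order} show that the
feeder is silent during $[u+3h,\sigma(b,k))$. By step 1, the resetter $(b,k-7q)$ of
our module is on during $[u+2h,t_0]$. By (i), $t_0\ge u+(q-1)m/2\ge u+5h$. So
Lemma~\ref{l.module}(c) gives (ii).

\smallskip\noindent
3. \emph{Statement {\rm(iv)} holds and all times are finite.}

By induction on $k$ we may assume that $\sigma=\sigma(b,k)$ is finite.
By~\eqref{e.resetter} and (i), the resetter is off during $[\sigma-h,\sigma+4h]$.

Let $k=0$. Then $H_0=1$ outside $D_3$ during $[0,h]$, since the trace of a 0 would
end at an initial point. By Lemma~\ref{l.module}(e), the module is on at time $h$.

Let $k>0$. For $|b'-b|\le1$ we have $\tau(b',k-1)\le\sigma$ and
$\sigma(b',k-1+q)\ge\sigma+(q-2)m/2$. So by (iii) all feeders are on during
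$[\sigma+2h,\sigma+4h]$. By Lemma~\ref{l.wire}(a), $I_k=1$ in plane $b$ outside
$D_4$ during $[\sigma+3h,\sigma+4h]$. By Lemma~\ref{l.module}(e), the module is on,
and hence not silent, at time $\sigma+4h$.
\end{proof}

\section{The computation}\label{s.comp}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Write $s_b(a)=\sigma(b,aq)$ for $a\ge0$, and $s_b(-1)=0$. By Lemma~\ref{l.clock}
and~\eqref{e.order}, for $a\ge0$ and $|b-b'|\le1$,
\begin{equation}\label{e.coarse}
 s_{b'}(a+1)\ge s_b(a)+20h,\qquad s_b(a)\le4hqa.
\end{equation}
For $r\ge1$ define the \df{windows} $J_b(r)=[s_b(4r-2),s_b(4r+1)]$. For fixed $b$
they are disjoint and come in increasing order. On block $b$, the field
$\Load_{r\bmod2}$ is a wire of the module $(b,(4r-2)q)$. By Lemma~\ref{l.clock},
this module is on during $[s_b(4r-2)+6h,s_b(4r-1)]$ and off during
$[s_b(4r),s_b(4r+6)]$. For $r=1,2$ it is also off up to time $s_b(4r-2)$. So
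Lemma~\ref{l.wire}(a) gives the following, on block $b$ and outside $D_4$.
\begin{enumerate}[(L1)]
\item $\Load_i=0$ except during the windows $J_b(r)$ with $r\equiv i\pmod2$.
\item $\Load_{r\bmod2}=1$ during $[s_b(4r-1)-h,\ s_b(4r-1)]$, for each $r\ge1$.
\end{enumerate}

We prove two statements by induction on $r\ge0$. They are asserted for all $b$ and
all points outside $D_5$, with $i=r\bmod2$.
\begin{itemize}
\item[$(R_r)$] On block $b$, $R_i=\zeta(x,rm)$ during $[s_b(4r-1),s_b(4r+6)]$.
\item[$(P_r)$] If $0\le z<m$ and $x$ is within $m-z$ of block $b$, then
$P_i=\zeta(x,rm+z)$ during $J_b(r+1)$.
\end{itemize}
Wrong values are traced outside $D_5$, using $\cR_z$. Since $D_5\supseteq D_4^+$,
the values of $\Load_i$ read along such a trace obey (L1) and (L2).

\smallskip\noindent
1. \emph{$(R_0)$ holds.}

By (L1), $\Load_0=0$ before time $s_b(6)$. So the trace of a wrong value stays in
the field $R_0$ at the same $x$. It ends at an initial point, where the value is
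$\xi(x)$ and hence is not wrong.

\smallskip\noindent
2. \emph{$(R_r)$ implies $(P_r)$.}

While the trace of a wrong value stays in $P_i$, it stays in the spatial region
named in $(P_r)$. By~\eqref{e.flush} it reaches, within time $h/5$, a value
$R_i\ne\zeta(x',rm)$ at a site with first coordinate $x'$ in some block $b'$,
$|b'-b|\le1$. By~\eqref{e.coarse}, all times involved exceed $\lambda$ and lie in
$[s_{b'}(4r-1),s_{b'}(4r+6)]$. This contradicts $(R_r)$.

\smallskip\noindent
3. \emph{$(P_{r-1})$ implies $(R_r)$, for $r\ge1$.}

Trace a wrong value of $R_i$. All reading times are less than $s_b(4r+6)$. The
trace can leave $R_i$ only by an upstream step from a point with $z=0$ that reads
$\Load_i=1$. If the reading time of that point is at least $s_b(4r-2)$, it lies in
$J_b(r)$ by (L1). The cause would then be a wrong value of $P_{1-i}$ in layer $m-1$,
within distance 1 of block $b$, which $(P_{r-1})$ excludes.

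So the trace stays in $R_i$, at the same $x$, while it crosses the interval
in (L2). It makes at least $2m$ steps within that interval. By~\eqref{e.flush} one of
them is an upstream step from $z=0$. By (L2) this step leaves $R_i$, a
contradiction.

\smallskip\noindent
4. \emph{The histories are as stated.}

Consider a clear point of column $(x,z)$, where $x$ is in block $b$. If $\Out$ is
not blank there, then by (L1) the time lies in some window $J_b(r+1)$, and by
$(P_r)$ the value of $\Out$ is the term of~\eqref{e.history} with index $r$. At time
$s_b(4r+3)$ the value is not blank, by (L1) and (L2). More than half of the column
is clear at every time, so both statements also hold for the output of the column.
The windows come in increasing order, and consecutive terms of~\eqref{e.history}
differ in their first component. Hence the history is~\eqref{e.history}.

By~\eqref{e.coarse}, the term with index $r$ appears by time
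\[
 s_b(4r+3)\le160\lambda q(r+1)m.
\]
Take for $C$ an integer that is at least $160\lambda q$ and exceeds the lower bounds
on $m$ used above. It depends only on $\Lambda$. The trajectory we have analyzed
agrees with the given one up to time $CT$, which proves the theorem.
\end{proof}

\section{Poisson clocks}

A Poisson clock violates (U2) and (U3) often. A site can make its clock more
regular by counting, without any help from its neighbors.

\begin{proof}[Proof of Theorem~\ref{t.poisson}]
Let $\Lambda'=8\Lambda+1$, and let $f',\varepsilon',C'$ be given by
Theorem~\ref{t.main} for $\Lambda'$. Let $u$ be a large integer and $K=4\Lambda u$.
Add to the state a counter modulo $K$, initially 0. The new rule $f$ increases the
counter by 1, and applies $f'$ to the rest of the state when the counter passes from
$K-1$ to 0. Regard these applications as the update times for $f'$, and measure time
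in units of $u$.

Extend the Poisson processes to negative times. Put $(v,n)$ into $F$ if one of the
following happens at site $v$.
\begin{enumerate}[(1)]
\item The third process has a point in $[n-\Lambda',n+1)$.
\item The first two processes together have at least $K$ points in $[n-1,n+1)$.
\item The first process has fewer than $K$ points in $[n+1-\Lambda',n)$.
\end{enumerate}
If (1) does not happen, then (U1) holds on $[n,n+1)$ and the counter works correctly
on $[n-\Lambda',n+1)$, whatever its value was before. The absence of (2) then gives
(U2), and the absence of (3) gives (U3) with $\Lambda'$. So $F$ contains all faults.

The counts in (2) and (3) are Poisson variables with means $K/2$ and $2K$. By
Chebyshev's inequality,
\[
 \Prob\{(v,n)\in F\}\le\pi:=(\Lambda'+1)u\varepsilon+4/K.
\]
These events are independent for distinct pairs $(v,n)$ whose values of $n$ are
congruent modulo $\Lambda'+1$. Choose first $u$ and then $\varepsilon$ so that
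$\pi^{1/(\Lambda'+1)}\le\varepsilon'$. Then $F$ satisfies~\eqref{e.sparse} with
$\varepsilon'$. So, with the counters ignored, we have a
$(\Lambda',\varepsilon')$-trajectory of $f'$. Theorem~\ref{t.main} now gives the
result with $C=uC'$.
\end{proof}

\end{document}
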